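# Time-optimal problem on the group of motions of a plane with control in an arbitrary convex set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-optimal problem for a car whose linear and angular velocities range over a compact convex set $U$. We assume only that the car can turn both left and right; zero may lie inside $U$, on its boundary, or outside. We prove an exact formula for the optimal time. It is the minimum, over the net rotation and the two extreme headings, of the supremum of an explicit concave function of two variables. The formula gives a necessary and sufficient condition of global optimality, and implies that every optimal trajectory changes its direction of turning at most twice.

For centrally symmetric, strictly convex $U$ with $C^1$ boundary, we find the cut time of rotating extremals and bound that of oscillating extremals. We construct control sets arbitrarily close to the half-disc for which the amplitudes of optimal U-turns form a homeomorphic copy of any given nonempty compact subset of the line. Finally, on every Lie group with a coadjoint orbit of dimension at least four, such as $\mathrm{SE}(3)$, we construct a convex subanalytic control set whose optimal time is not definable in $\mathbb R_{\mathrm{an},\exp}$, and so has no formula of this kind.

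Bibliography: 20 titles.

## 1. Introduction

The study of shortest paths for a car goes back to 1957, when L. Dubins [1] treated a vehicle that moves forward with a bounded turning rate. J. Reeds and L. Shepp [2] added a reverse gear in 1990. These and many later models are described by one control system on the group $\mathrm{SE}(2)\simeq\mathbb R^2\times S^1$:
$$
\dot z=u_1e_\theta,\qquad \dot\theta=u_2,\qquad (u_1,u_2)\in U\subset\mathbb R^2. \tag{1.1}
$$
Here $z$ is the position, $\theta$ is the heading, and $e_\theta=(\cos\theta,\sin\theta)$. The models differ in the set $U$:

- a segment gives the Dubins car [1];
- a rectangle gives the convexified Reeds–Shepp car, whose synthesis is due to Souères and Laumond [3];
- a rhombus gives the differential drive of Balkcom and Mason [4];
- the unit disc gives the sub-Riemannian problem solved by Sachkov [5];
- the half-disc $u_1\ge0$ gives the model of Duits et al. [6], used for tracking vessels in images;
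- a circular sector gives the model of Mashtakov and Sachkov [8];
- a disc with zero on its boundary gives the elastica model of Chen, Mirebeau and Cohen [9].

For general $U$ the known results mainly concern necessary conditions. The convex trigonometry of Lokutsievskiy [10, 11] describes extremals when zero is interior to $U$. Furtuna and Balkcom [12] described the possible structures of optimal trajectories for polyhedral sets, and a numerical search based on these structures is given in [13].

Mashtakov [7] found the extremals for the half-disc and the form of the optimal ones. He pointed out that control sets with zero on the boundary call for new methods. He also left open the cut time and the choice of the optimal trajectory for given boundary conditions.

This paper gives a method that decides global optimality for all these models at once. Fix the final heading, counted with revolutions, and the smallest and largest headings on the way. We show that what remains is a convex problem, and we compute its dual. This yields the optimal time (Theorem 1) and the optimal trajectories (Theorem 2), with no assumption of smoothness or symmetry. Theorem 3 applies the formula to cut times of sub-Finsler metrics. Theorem 4 shows that for general $U$ there is no finite list of candidates, of the kind found by Dubins, that contains all optimal trajectories. Theorem 5 shows that the formula has no analogue for motions of space.

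Several ingredients have predecessors. For locally convex elastic curves, Miura [14] obtained convexity by using the radius of curvature as a function of the heading. Rearranging arcs with equal headings is a familiar way to exclude extremals, see [12]. Paths that visit two extreme positions in turn also govern word length in lamplighter groups [15]. Geodesics with infinitely many switchings were constructed for particular polyhedral structures by Lokutsievskiy and Zelikin [16]. Our construction in Theorem 5 uses the classical method of calibrations; its control sets are not polyhedral, but it works on every group with large enough orbits.

Section 2 states the problem. Section 3 proves the formula. Section 4 treats cut times, Section 5 the synthesis near the half-disc, and Section 6 other Lie groups.

## 2. Statement of the problem

In Sections 2–5, $U$ is a compact convex set containing a point with $u_2>0$ and a point with $u_2<0$. Controls are measurable. By left invariance it suffices to consider system (1.1) with the conditions
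$$
(z,\theta)(0)=(0,0),\qquad (z,\theta)(T)=(z_1,\theta_1),\qquad T\to\min .
$$
Denote the optimal time by $T_U(z_1,\theta_1)$, and set it to $+\infty$ at unattainable points. When it is finite, an optimal trajectory exists by Filippov's theorem [17].

The set $U$ will enter through an interval and two functions on it:
$$
I=\{h\in\mathbb R:\ hu_1\le1\ \text{ for all }(u_1,0)\in U\},
$$
$$
g_\pm(h)=\inf\Big\{\frac{1-hu_1}{|u_2|}:\ u\in U,\ \pm u_2>0\Big\},\qquad w=g_++g_-. \tag{2.1}
$$
The interval $I$ is closed and contains zero in its interior.

**Lemma 2.1.** *On $I$ the functions $g_\pm$ are concave and locally bounded, and $w\ge0$. In the interior of $I$ we have $w>0$.*

*Proof.* Let $u,u'\in U$ and $u_2>0>u_2'$. Their convex combination with weights proportional to $1/|u_2|$ and $1/|u_2'|$ lies on the axis $u_2=0$. Hence, for $h\in I$,
$$
\frac{1-hu_1}{|u_2|}+\frac{1-hu_1'}{|u_2'|}\ge0 .
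$$
Thus $w\ge0$, and each of $g_\pm$ lies between two affine functions. They are concave as infima of affine functions. Since $U$ is bounded, $w(0)>0$, and concavity gives the last claim. ∎

These functions describe the polar set of $U$:
$$
U^\circ=\{(h_1,h_2):\ h_1\in I,\ -g_-(h_1)\le h_2\le g_+(h_1)\}. \tag{2.2}
$$
It is unbounded when zero is not interior to $U$, which causes no difficulty below. In the following examples $g_+=g_-=g$.

| Set $U$ | $I$ | $g(h)$ |
|---|---|---|
| $u_1=1$, $\lvert u_2\rvert\le1$ | $(-\infty,1]$ | $1-h$ |
| $\lvert u_1\rvert\le1$, $\lvert u_2\rvert\le1$ | $[-1,1]$ | $1-\lvert h\rvert$ |
| unit disc | $[-1,1]$ | $\sqrt{1-h^2}$ |
| unit half-disc | $(-\infty,1]$ | $\sqrt{1-\max(h,0)^2}$ |
| unit sector of half-angle $\gamma<\pi/2$ | $(-\infty,1]$ | $\sqrt{1-h^2}$ if $h\ge\cos\gamma$, otherwise $(1-h\cos\gamma)/\sin\gamma$ |
| $u_1^2+u_2^2\le u_1$ | $(-\infty,1]$ | $2\sqrt{1-h}$ |

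## 3. Optimal time and optimal trajectories

### 3.1. The type of a trajectory

Lift the heading to a real function with $\theta(0)=0$. The *type* of a trajectory is the triple
$$
\tau=(\Theta,\alpha,\beta)=(\theta(T),\ \min\theta,\ \max\theta),
$$
and its *amplitude* is $\beta-\alpha$. The types compatible with the final heading $\theta_1$ form the set
$$
\mathcal T(\theta_1)=\{(\Theta,\alpha,\beta):\ \Theta\equiv\theta_1\ (\mathrm{mod}\ 2\pi),\ \ \alpha\le\min(0,\Theta),\ \ \beta\ge\max(0,\Theta)\}.
$$

Let $D$ be the segment between $0$ and $\Theta$, and let $J=[\alpha,\beta]\setminus D$. Define
$$
P_\tau=\{p\in\mathbb R^2:\ p\cdot e_\theta\in I\ \text{ for all }\theta\in[\alpha,\beta]\},
$$
$$
S_\tau(p)=\int_D g_{\operatorname{sign}\Theta}(p\cdot e_\theta)\,d\theta+\int_J w(p\cdot e_\theta)\,d\theta,
\qquad
V_\tau(z)=\sup_{p\in P_\tau}\big(p\cdot z+S_\tau(p)\big).
$$
The integrals are unoriented, and the first is zero if $\Theta=0$. The function $S_\tau$ is concave on the closed convex set $P_\tau$.

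A trajectory of type $\tau$ is a *zigzag* if its heading runs monotonically along three successive legs:
$$
0\to\alpha\to\beta\to\Theta\quad(\Theta\ge0),\qquad\text{or}\qquad 0\to\beta\to\alpha\to\Theta\quad(\Theta\le0).
$$
The heading may pause, and legs may be trivial. Equivalently, the variation of $\theta$ has its least possible value $2(\beta-\alpha)-|\Theta|$.

### 3.2. Lower bound

Consider any trajectory of type $\tau$ that reaches $z_1$ in time $T$. Let $N_\pm(\theta)$ be the number of instants at which the heading equals $\theta$ and $\pm\dot\theta>0$. Put $u_2^\pm=\max(\pm u_2,0)$. For bounded Borel $\varphi$, the area formula gives
$$
\int_0^T\varphi(\theta(t))\,u_2^\pm(t)\,dt=\int_\alpha^\beta\varphi\,N_\pm\,d\theta. \tag{3.1}
$$

Subtracting these two identities shows that, almost everywhere, $N_+-N_-$ equals $\operatorname{sign}\Theta$ on $D$ and zero on $J$. The same reasoning, applied up to an instant where $\theta$ is extreme, gives $N_\pm\ge1$ on $J$. So the number of superfluous pairs of crossings,
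$$
m=\min(N_+,N_-)\ \text{ on }D,\qquad m=N_+-1\ \text{ on }J,
$$
is nonnegative. The variation of $\theta$ equals $2(\beta-\alpha)-|\Theta|+2\int m$. Hence $m=0$ almost everywhere exactly for zigzags.

Take $p\in P_\tau$ and put $h=p\cdot e_{\theta(t)}$. By the definitions of $I$ and $g_\pm$,
$$
\delta_p(t):=1-hu_1-g_+(h)u_2^+-g_-(h)u_2^-\ \ge\ 0 .
$$
Integrating and using (3.1), we obtain
$$
T=p\cdot z_1+S_\tau(p)+\int_\alpha^\beta m(\theta)\,w(p\cdot e_\theta)\,d\theta+\int_0^T\delta_p(t)\,dt. \tag{3.2}
$$
Both integrals are nonnegative. Therefore
$$
T\ge V_\tau(z_1). \tag{3.3}
$$

### 3.3. Attainment of the bound

Fix $\tau$, and if $\Theta=0$ fix one of the two orders of legs. Let $W(z)\in[0,+\infty]$ be the infimum of the durations of such zigzags ending at $z$. Zigzags exist, so $W\not\equiv+\infty$. We show in three steps that $W=V_\tau$.

*Step 1: $W$ is lower semicontinuous, and is attained when finite.* A sequence of zigzags of bounded duration has a uniformly convergent subsequence along which the end times of the legs converge. The limit is admissible because $U$ is compact and convex. It is a zigzag with the same legs.

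*Step 2: $W$ is convex.* Take two zigzags $(z^i,\theta^i)$, $i=1,2$, with controls $u^i$ and durations $T_i$. Let $s_i(t)$ be the variation of $\theta^i$ on $[0,t]$. The functions $s_i$ are continuous and nondecreasing, with the same range. Moreover, $s_1(t_1)=s_2(t_2)$ implies $\theta^1(t_1)=\theta^2(t_2)$.

Write $s_i^{-1}(s)=[a_i(s),b_i(s)]$. The ends of this segment are the one-sided limits of a strictly increasing function of $s$. Hence the segments
$$
\big[\tfrac12(a_1+a_2)(s),\ \tfrac12(b_1+b_2)(s)\big]
$$
are disjoint and fill $[0,(T_1+T_2)/2]$. Map each of them affinely onto $[a_i(s),b_i(s)]$. This defines nondecreasing functions $t_1(t),t_2(t)$ with $t_1+t_2=2t$, which are therefore Lipschitz. Put
$$
\theta(t)=\theta^1(t_1)=\theta^2(t_2),\qquad z(t)=\tfrac12\big(z^1(t_1)+z^2(t_2)\big).
$$
This curve solves (1.1) with the control $\frac12\dot t_1u^1(t_1)+\frac12\dot t_2u^2(t_2)\in U$. It is a zigzag with the same legs and has duration $(T_1+T_2)/2$. So $W$ is midpoint convex, and by Step 1 it is convex.

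*Step 3: the dual function.* By the Fenchel–Moreau theorem [18, Theorem 12.2],
$$
W(z)=\sup_{p\in\mathbb R^2}\big(p\cdot z+\widetilde S(p)\big),\qquad
\widetilde S(p)=\inf\int_0^T(1-u_1\,p\cdot e_\theta)\,dt .
$$
The infimum is over our zigzags, with free duration and free final position.

If $p\notin P_\tau$, then $u_1\,p\cdot e_\theta>1$ for some $\theta\in[\alpha,\beta]$ and some $(u_1,0)\in U$. Inserting a long straight segment at this heading shows that $\widetilde S(p)=-\infty$.

If $p\in P_\tau$, then $\widetilde S(p)\ge S_\tau(p)$ by (3.2). For the converse, consider one leg, and choose a dense sequence in the corresponding set $U\cap\{\pm u_2>0\}$. The minimum of $(1-u_1\,p\cdot e_\theta)/|u_2|$ over the first $j$ controls decreases to $g_\pm(p\cdot e_\theta)$, so its integral over the leg converges. For fixed $j$, a control piecewise constant in $\theta$ approximates this minimum uniformly. Since $dt=|d\theta|/|u_2|$, summing over the legs gives $\widetilde S(p)\le S_\tau(p)$.

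Thus $W=V_\tau$. Together with (3.3) and the existence of optimal trajectories, this proves the main theorem.

**Theorem 1.** *Let $U$ be compact and convex, and let it contain points with $u_2$ of both signs. For every terminal configuration,*
$$
T_U(z_1,\theta_1)=\min_{\tau\in\mathcal T(\theta_1)}\ \sup_{p\in P_\tau}\ \big(p\cdot z_1+S_\tau(p)\big). \tag{3.4}
$$
*When this value is finite, the minimizing triples $\tau$ are exactly the types of optimal trajectories.*

In particular, the cut time of any trajectory, that is, the time up to which it is optimal, equals
$$
t_{\rm cut}=\sup\{t:\ V_\tau(z(t))\ge t\ \text{ for all }\tau\in\mathcal T(\theta(t))\}.
$$

### 3.4. Optimal trajectories

**Theorem 2.** *Under the assumptions of Theorem 1:*

1. *Every optimal trajectory is a zigzag.*
2. *Let $\tau$ minimize (3.4), and let the supremum for $\tau$ be attained at $p$. A trajectory of type $\tau$ ending at $z_1$ is optimal if and only if it is a zigzag and $\delta_p=0$ almost everywhere.*

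*Proof.* Take an optimal trajectory, of type $\tau$. Then $T=V_\tau(z_1)$. For a maximizing sequence $p_j$, identity (3.2) gives $\int m\,w(p_j\cdot e_\theta)\,d\theta\to0$.

Suppose that $m>0$ on a set $E$ of positive measure. Along a subsequence, $w(p_j\cdot e_\theta)\to0$ for almost all $\theta\in E$. The concave function $w$ is positive inside $I$, and $w\ge w(0)$ on any half-line in $I$ that starts at zero. Hence $p_j\cdot e_\theta$ approaches the set $\partial I$, which consists of at most two nonzero numbers.

Using two nonparallel directions, we see that $p_j$ is bounded. A limit point $p$ satisfies $p\cdot e_\theta\in\partial I$ for almost all $\theta\in E$. This is impossible, since $p\cdot e_\theta$ takes each nonzero value at most twice per period. So $m=0$, which proves the first claim. The second follows from (3.2). ∎

The condition $\delta_p=0$ means that the control realizes the infimum in (2.1) when $u_2\ne0$, and satisfies $u_1\,p\cdot e_\theta=1$ when $u_2=0$. The supremum is attained whenever $z_1$ lies in the relative interior of the convex set $\{V_\tau<\infty\}$, see [18, Theorem 23.4].

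**Remark 1.** If $U$ is symmetric about the $u_1$-axis, it suffices to take $\beta-\alpha\le2\pi$ in (3.4). Indeed, $S_\tau$ is then the integral of $g(p\cdot e_\theta)\ge0$ over the circle with an integer multiplicity. If $\beta-\alpha\ge2\pi$, this multiplicity is at least one everywhere. It is even on one of the two arcs between $0$ and $\theta_1$ (an empty arc if $\theta_1=0$). Some type of amplitude $2\pi$ has the same set $P_\tau$, multiplicity two on that arc, and multiplicity one on the other.

**Remark 2.** Suppose that $U$ contains the rotations in place $(0,\pm c)$, as the half-disc does. Then $w\le2/c$, so enlarging $[\alpha,\beta]$ by a total length $\varepsilon$ increases $V_\tau$ by at most $2\varepsilon/c$. A grid search in $(\alpha,\beta)$ therefore finds the global optimum with a guaranteed error.

**Remark 3.** The proof of Theorem 1 applies unchanged to the systems
$$
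\dot z=A(\theta)v,\qquad\dot\theta=\omega,\qquad z\in\mathbb R^n,\quad\theta\in\mathbb R,\quad (v,\omega)\in U\subset\mathbb R^k\times\mathbb R .
$$
Here $A$ is continuous, $U$ is compact and convex, and $\omega$ takes both signs on $U$. One replaces $u_1$ by $v$ and $p\cdot e_\theta$ by $A(\theta)^{\mathsf T}p$, and $\Theta$ is prescribed. This covers planar bodies that can slide sideways, a constant wind, and the groups $\mathbb R^n\rtimes\mathbb R$. Among these are the Engel group and all simply connected solvable groups of dimension three.

## 4. Pontryagin maximum principle and cut time

In this section $U=-U$ is strictly convex and has $C^1$ boundary. Examples are the unit balls of $\ell^q$, $1<q<\infty$. We rescale the plane so that $I=[-1,1]$. Central symmetry gives $g_-(h)=g_+(-h)$, so $w$ is even.

The maximum principle [17] provides a constant vector $p$ and functions $h_1=p\cdot e_\theta$, $h_2$, $h_3=-\partial h_1/\partial\theta$, not all zero, such that
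$$
\dot h_1=-u_2h_3,\qquad \dot h_2=u_1h_3,\qquad h_1u_1+h_2u_2=\max_{v\in U}(h_1v_1+h_2v_2)=H\in\{0,1\}.
$$
Put $\rho=|p|=\sqrt{h_1^2+h_3^2}$.

If $H=0$, then $h_1=h_2=0$ and $h_3\ne0$, so $u=0$. Thus nonconstant optimal trajectories are normal, $H=1$. Their controls are continuous by strict convexity. By (2.2), $h_2=\pm g_\pm(h_1)$ when $\pm u_2>0$, and $u_2=0$ only when $|h_1|=1$. In particular, $\delta_p=0$.

**Theorem 3.** *Let $U=-U$ be strictly convex with $C^1$ boundary, and let $I=[-1,1]$. For a normal extremal the following hold.*

1. *If $\rho<1$, the heading is strictly monotone, and $t_{\rm cut}$ is the instant at which $|\theta|=\pi$.*
2. *If $\rho=1$, the extremal is optimal as long as $\theta$ is monotone and $|\theta|\le\pi$.*
3. *If $\rho>1$, the pair $(h_1,h_2)$ has a least period $\Pi$, and $\Pi/2\le t_{\rm cut}\le\Pi$.*

For the disc this follows from Sachkov's results [5], which also give the exact cut time in case 3.

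### 4.1. Proof for $\rho\le1$

If $\rho<1$, then $u_2$ is bounded away from zero. In cases 1 and 2 we may assume that $\theta$ is nondecreasing, after a reflection of the plane and of $U$.

Take an arc with $0\le\Theta\le\pi$, and put $G_\pm(\theta)=g_\pm(p\cdot e_\theta)$. By (3.2), its duration is $p\cdot z_1+\int_0^\Theta G_+$. The vector $p$ belongs to $P_\tau$ for every $\tau$. Since $G_-(\theta)=G_+(\theta+\pi)$, both $G_+$ and $G_-$ have nonnegative integrals over a period.

Consider a competitor of type $\tau$ with final heading $\Theta+2\pi k$. If $k\ge0$, then $S_\tau(p)\ge\int_0^\Theta G_+$. If $k<0$, then
$$
S_\tau(p)\ge\int_{\Theta-2\pi}^0G_-=\int_{\Theta-\pi}^{\pi}G_+=\int_0^\Theta G_++\int_\Theta^\pi(G_++G_-)\ge\int_0^\Theta G_+ .
$$
By (3.3), the arc is optimal.

Now let $\rho<1$ and $\theta(t_*)=\pi$. The endpoint at time $t_*$ is a half-turn of the plane, so it equals its inverse in $\mathrm{SE}(2)$. Hence the control $-u(t_*-t)$ reaches it in the same time. Continue this control by $u(t)$ for $t>t_*$. The second component then jumps at $t_*$, so the new trajectory is not optimal. Neither is the original one, which has the same endpoint and duration. ∎

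### 4.2. Proof for $\rho>1$

Here $|h_3|=\sqrt{\rho^2-h_1^2}>0$. The point $(h_1,h_2)$ runs around $\partial U^\circ$ along the nonvanishing odd vector field $h_3(-u_2,u_1)$. So it is periodic and changes sign after time $\Pi/2$.

Write $h_1=\pm\rho\sin\psi$, where $\psi=\theta-\mathrm{const}$ and $|\psi|\le A=\arcsin(1/\rho)$. In one period, $\psi$ crosses $[-A,A]$ once in each direction. It stops only at isolated instants, because $\partial U$ is $C^1$. An arc longer than $\Pi$ is therefore not a zigzag, and Theorem 2 gives $t_{\rm cut}\le\Pi$.

Consider an arc of duration $\Pi/2$. It goes from $\psi=-a$ to $\psi=a$, for some $|a|\le A$. For every continuous even function $\chi$,
$$
\int_0^{\Pi/2}h_2\chi(\psi)\dot\psi\,dt=\frac12\int_0^{\Pi}h_2\chi(\psi)\dot\psi\,dt=\int_0^Aw(\rho\sin\psi)\chi(\psi)\,d\psi. \tag{4.1}
$$
Introduce the convex decreasing function
$$
\Lambda(r)=\int_0^1\frac{w(h)\,dh}{\sqrt{r^2-h^2}},\qquad r\ge1 .
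$$
We have $h_1u_1=-\dot h_2\tan\psi$, and $h_2\tan\psi$ takes equal values at the two ends. Integrate by parts and use (4.1) with $\chi=\cos^{-2}\psi$. Then integrate $h_1u_1+h_2u_2=1$ and use (4.1) with $\chi=1$. This gives
$$
p\cdot z_1=-\rho\Lambda'(\rho)>0,\qquad \Pi/2=\Lambda(\rho)-\rho\Lambda'(\rho). \tag{4.2}
$$

Take a competitor of type $\tau$ that ends at $\psi=a+2\pi k$. We claim that there is $r\ge1$ for which $p'=rp/\rho$ lies in $P_\tau$ and $S_\tau(p')\ge\Lambda(r)$.

- If $k=0$, let $B=\min(\pi/2,\max|\psi|)$, the maximum being taken along the competitor. Then $B>0$, since $p\cdot z_1\ne0$. Put $r=1/\sin B$. The integral over $D$ equals $\int_0^{|a|}w(r\sin\psi)\,d\psi$. The integral over $J$ is at least $\int_{|a|}^Bw(r\sin\psi)\,d\psi$. These two expressions add up to $\Lambda(r)$.
- If $k\ne0$, put $r=1$. The integral over $D$ equals $2|k|\Lambda(1)\pm\int_0^{|a|}w(\sin\psi)\,d\psi$, which is at least $\Lambda(1)$.

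By (3.3), (4.2) and convexity, the duration of the competitor is at least
$$
\Lambda(r)-r\Lambda'(\rho)\ge\Lambda(\rho)-\rho\Lambda'(\rho)=\Pi/2 .\qquad ∎
$$

## 5. Optimal synthesis near the half-disc

In the classical models one finds the optimal time by comparing finitely many candidates. We now show that, in general, the set of minimizers in (3.4) can be very complicated. We use the *U-turn*, that is, the target $z_1=0$, $\theta_1=\pi$.

Let $U\subset\{u_1\ge0\}$ be symmetric about the $u_1$-axis, with $I=(-\infty,1]$. Then $g=g_\pm$ is nonnegative and nonincreasing. For $\rho\ge1$ put $A(\rho)=\arccos(-1/\rho)$ and
$$
\Psi(\rho)=2\int_0^{\pi/2}g(-\rho\cos\psi)\,d\psi+4\int_0^1\frac{g(h)\,dh}{\sqrt{\rho^2-h^2}}. \tag{5.1}
$$
The second term equals $4\int_{\pi/2}^{A(\rho)}g(-\rho\cos\psi)\,d\psi$.

**Lemma 5.1.** *Suppose that $\Psi(\rho)\to\infty$ as $\rho\to\infty$ and that $\Psi(1)>\min\Psi$. Then $T_U(0,\pi)=\min\Psi$. The amplitudes of optimal U-turns are exactly the numbers $2A(\rho)$ for which $\rho$ minimizes $\Psi$.*

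*Proof.* By symmetry we may take $\Theta>0$. We estimate $V_\tau(0)$ according to the amplitude, which is at least $\pi$.

If $\beta-\alpha=\pi$, then $p=-\rho e_{\pi/2}$ lies in $P_\tau$ for all $\rho>0$. The value $S_\tau(p)$ is the first term of (5.1), so $V_\tau(0)=\infty$.

If $\beta-\alpha\ge2\pi$, the multiplicity in Remark 1 is at least two on one half-circle and at least one on the other. The unit vector $p$ pointing to the middle of the first half-circle gives $V_\tau(0)\ge\Psi(1)$.

Otherwise $\Theta=\pi$ and $\beta-\alpha=2A(\rho)$ for some $\rho>1$. Put $c=(\alpha+\beta)/2$, $p=-\rho e_c$ and $G(\psi)=g(-\rho\cos\psi)$. Then $p\in P_\tau$. Since $G$ is even and nonincreasing in $|\psi|$,
$$
V_\tau(0)\ge 2\int_{-A(\rho)}^{A(\rho)}G-\int_{-c}^{\pi-c}G\ \ge\ \Psi(\rho).
$$

It remains to prove equality when $\rho$ minimizes $\Psi$ and $c=\pi/2$. By concavity and symmetry, $V_\tau(0)$ is then the supremum of the concave function $f(s)=S_\tau(-se_{\pi/2})$ on $[-1,\rho]$. We have $f(\rho)=\Psi(\rho)$. For $1\le s\le\rho$ we have $f(s)\le\Psi(s)$, because $A(s)\ge A(\rho)$.

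The function $\Psi$ is the sum of a concave function and a smooth one, so it has derivative zero at an interior minimum. Hence $f(s)\le f(\rho)+o(\rho-s)$, and concavity gives $f\le f(\rho)$. Theorem 1 completes the proof. ∎

**Theorem 4.** *Let $K\subset\mathbb R$ be nonempty and compact. Let $U_0$ be the unit sector about the positive $u_1$-axis with half-angle $\gamma\in(0,\pi/2]$. Arbitrarily close to $U_0$ in the Hausdorff metric there is a compact convex set $U\subset\{u_1\ge0\}$, symmetric about this axis and with $0\in\partial U$, for which the amplitudes of optimal U-turns form a set homeomorphic to $K$.*

*Proof.* The half-disc is a limit of sectors, so assume $\gamma<\pi/2$. Let $g_0$ be the function of the sector, given in the table. Its function (5.1) is
$$
\Psi_0(\rho)=\frac{\pi}{\sin\gamma}+2\rho\cot\gamma+4\int_0^1\frac{g_0(h)\,dh}{\sqrt{\rho^2-h^2}} .
$$
We have $\Psi_0''>0$, $\Psi_0'(1+)=-\infty$ and $\Psi_0'(\infty)>0$. So $\Psi_0$ has a unique minimum point $\rho_1>1$. We change $g_0$ on $h<-\rho_1$ so as to flatten this minimum.

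*An Abel equation.* Let $k\ge0$ be smooth and flat at $\rho_1$, with $\|k\|_{C^3}\le1$. Put $E=\Psi_0-\Psi_0(\rho_1)-k$ on $[\rho_1,\infty)$, and $E=0$ to the left of $\rho_1$. Define
$$
\varphi(s)=\frac s\pi\int_0^{\pi/2}E'(s\cos\psi)\,d\psi .
$$
Schlömilch's inversion formula states that
$$
2\int_0^{\pi/2}\varphi(\rho\cos\psi)\,d\psi=E(\rho). \tag{5.2}
$$
It holds for $E=\rho^n$, $n\ge1$, by Wallis's integrals, and extends by approximation in $C^1$.

For $s>\rho_1$ put $b(s)=\arccos(\rho_1/s)$, and let $Q(\rho)=(\rho E'(\rho))'$. Differentiation gives
$$
\pi\varphi'(s)=\int_0^{b(s)}Q(s\cos\psi)\,d\psi,
$$
$$
\pi\varphi''(s)=\rho_1\Psi_0''(\rho_1)\,b'(s)+\int_0^{b(s)}Q'(s\cos\psi)\cos\psi\,d\psi .
$$
As $s\downarrow\rho_1$, we have $b\to0$ and $b'\to+\infty$. So there is $\rho_3>\rho_1$, independent of $k$, such that $\varphi$ is convex on $(-\infty,\rho_3]$. Also $\varphi'(s)\to0$ uniformly in $k$.

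*The control set.* Take $\rho_2\in(\rho_1,\rho_3)$. Let $K'\subset[\rho_1,\rho_2]$ be an affine copy of $K$ with least point $\rho_1$, and choose $k$ with zero set $K'$. Let $\widetilde\varphi$ equal $\varphi$ up to $\rho_2$ and follow its tangent afterwards. This function is convex, and its largest slope $\eta=\varphi'(\rho_2)$ tends to zero as $\rho_2\to\rho_1$.

The function $g(h)=g_0(h)-\widetilde\varphi(-h)$ is concave and satisfies
$$
(1-\eta\tan\gamma)\,g_0\le g\le g_0 .
$$
For small $\eta$, let $U$ be the polar of $\{h_1\le1,\ |h_2|\le g(h_1)\}$. By the bipolar theorem and (2.2), its functions $g_\pm$ equal $g$. The set $U$ lies between $U_0$ and the image of $U_0$ under $u_2\mapsto u_2/(1-\eta\tan\gamma)$. So it has the required geometric properties.

*The minimizers.* On $[1,\rho_1)$ we have $\Psi=\Psi_0>\Psi_0(\rho_1)$. On $[\rho_1,\rho_3]$ we have $\widetilde\varphi\le\varphi$, so (5.2) gives $\Psi\ge\Psi_0(\rho_1)+k$, with equality on $[\rho_1,\rho_2]$. For $\rho\ge\rho_3$, convexity of $\Psi_0$ gives
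$$
\Psi(\rho)-\Psi_0(\rho_1)\ge\Big(\frac{\Psi_0(\rho_3)-\Psi_0(\rho_1)}{\rho_3-\rho_1}-\pi\eta\Big)(\rho-\rho_1).
$$
For small $\eta$ the right side is positive and tends to infinity. Thus $\Psi$ is minimal exactly on $K'$, and Lemma 5.1 applies. ∎

Reflections and time reversal preserve amplitudes. So these symmetries, which determine the cut locus for the disc [5], do not account for all multiple optimal trajectories in general.

## 6. Motions of space and other Lie groups

On a Lie group $G$ with Lie algebra $\mathfrak g$, consider the system $\dot q=X_u(q)$, $u\in U\subset\mathfrak g$, where $X_u$ is the left-invariant field of $u$. Let $T_U(q)$ be the optimal time from the identity $\mathrm{Id}$ to $q$.

We first say what we mean by a formula of the kind (3.4). "Subanalytic" will mean globally subanalytic. "Definable" will refer to the structure $\mathbb R_{\mathrm{an},\exp}$, which is generated by subanalytic sets and the exponential function. Definable functions are closed under composition, and under infima and suprema over definable families of sets. We use two known facts.

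- The integral of an integrable subanalytic function is a definable function of the parameters [19].
- If a definable function on $(0,\varepsilon)$ has an asymptotic power series at zero, that series converges near zero [20, §5].

By the first fact, finitely many infima and suprema of integrals of subanalytic functions always give a definable function. For subanalytic $U$, formula (3.4) is of this kind on each set $\{T_U\le T_0\}$, since the amplitudes are bounded there.

**Theorem 5.** *Let $G$ have a coadjoint orbit of dimension $2m$.*

1. *If $2m\ge4$, there is a compact convex subanalytic set $U\subset\mathfrak g$ such that, for all small $T_0>0$, the restriction of $T_U$ to $\{T_U\le T_0\}$ is not definable in analytic coordinates.*
2. *If $2m\ge6$, there is a compact convex subanalytic set $U$ and points arbitrarily close to $\mathrm{Id}$ whose optimal trajectory is unique and fails to be analytic at infinitely many instants.*

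*In both cases $U$ can be chosen with zero on its boundary, or as the unit ball of a norm.*

Part 1 applies to $\mathrm{SE}(3)$ and to the group of similarities of the plane. Part 2 applies, for example, to $\mathrm{SE}(4)$ and $\mathrm{SU}(3)$. The proof realizes solutions of a prescribed differential equation as optimal trajectories.

**Lemma 6.1.** *Let $G$ have a coadjoint orbit of dimension $2m\ge4$. Let $F(s,y)$ be a continuous semialgebraic map $\mathbb R\times\mathbb R^{m-1}\to\mathbb R^{m-1}$ with $F(0,0)=0$, locally Lipschitz for $s>0$. Let $y(s)$ solve $y'=F(s,y)$ for small $s\ge0$, with $y(0)=0$. Then there are a compact convex subanalytic set $U$, of either kind named in Theorem 5, and analytic coordinates centred at $\mathrm{Id}$, with the following property. Every short initial arc of the curve $(s,y(s),0)$, suitably parametrized, is the only optimal trajectory to its endpoint.*

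*Proof. Step 1: a submanifold.* Let $\lambda$ lie on the given orbit, and let $\omega$ be the right-invariant 1-form equal to $\lambda$ at $\mathrm{Id}$. Then $d\omega$ has constant rank $2m$. Put $f_u=\omega(X_u)$. The flow of $X_u$ consists of right translations, which preserve $\omega$. Hence
$$
df_u=-\iota_{X_u}d\omega. \tag{6.1}
$$

Choose $u_0$ outside the kernel of $d\omega$ at $\mathrm{Id}$, with $\lambda(u_0)=1$. Darboux's theorem and a linear change of variables give analytic coordinates $(x,\xi,c)$ centred at $\mathrm{Id}$, with $x,\xi\in\mathbb R^m$, such that
$$
d\omega=\sum d\xi_i\wedge dx_i,\qquad X_{u_0}(\mathrm{Id})=\partial/\partial x_1 .
$$
By (6.1), $df_{u_0}=d\xi_1$ at $\mathrm{Id}$.

Replace $\xi$ by $\nu=\xi+\kappa\nabla(x_1|x|^2)$. We still have $d\omega=\sum d\nu_i\wedge dx_i$. On the submanifold $\Sigma=\{\nu=0,\ c=0\}$,
$$
f_{u_0}=1-\kappa(3x_1^2+x_2^2+\dots+x_m^2)+R(x)+O(|x|^3),
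$$
where the quadratic form $R$ does not depend on $\kappa$. Fix $\kappa$ so large that the quadratic part is negative definite.

*Step 2: a calibration.* The form $\omega-\sum\nu_i\,dx_i$ is closed, so locally it equals $d\Phi_0$. Then $X_u\Phi_0=f_u-\sum\nu_iX_ux_i$, and (6.1) gives
$$
d(X_u\Phi_0)=-\sum(X_u\nu_i)\,dx_i-\sum\nu_i\,d(X_ux_i). \tag{6.2}
$$
Put $\sigma=|\nu|^2+|c|^2$ and $\Phi=\Phi_0-Cx_1\sigma$. Then
$$
X_u\Phi=X_u\Phi_0-C(X_ux_1)\sigma-Cx_1X_u\sigma. \tag{6.3}
$$

Suppose that $q\in\Sigma$ and $X_u(q)$ is tangent to $\Sigma$. Then (6.2) vanishes at $q$, and both $\sigma$ and $X_u\sigma$ vanish to second order there. So $q$ is a critical point of $X_u\Phi$, with critical value $f_u(q)$.

For $u=u_0$, the last term of (6.3) vanishes to third order at $\mathrm{Id}$. Therefore, at $\mathrm{Id}$,
$$
\operatorname{Hess}(X_{u_0}\Phi)=\operatorname{Hess}(X_{u_0}\Phi_0)-C\operatorname{Hess}\sigma .
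$$
The first form on the right is negative definite on $T_{\mathrm{Id}}\Sigma$, by Step 1. The form $\operatorname{Hess}\sigma$ is nonnegative, with kernel $T_{\mathrm{Id}}\Sigma$. Fix $C$ so large that the left side is negative definite.

By continuity, there are a small coordinate ball $\Omega$ about $\mathrm{Id}$ and a neighbourhood $\mathcal N$ of $u_0$ such that $X_u\Phi$ is positive and strictly concave on $\Omega$ for all $u\in\mathcal N$.

*Step 3: the control set.* Write $x=(s,y)$. For $q\in\Sigma$ near $\mathrm{Id}$, define $u(q)\in\mathfrak g$ by two conditions: $X_{u(q)}(q)$ is a positive multiple of $\partial_s+F\cdot\partial_y$, and $f_{u(q)}(q)=1$. This map is continuous and subanalytic, and $u(\mathrm{Id})=u_0$.

Choose a closed coordinate cube $\Sigma_0\subset\Sigma\cap\Omega$ about $\mathrm{Id}$ with $u(\Sigma_0)\subset\mathcal N$. By Step 2, for each $q\in\Sigma_0$ we have $X_{u(q)}\Phi\le1$ on $\Omega$, with equality only at $q$.

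Let $U$ be the convex hull of $u(\Sigma_0)\cup\{0\}$. Zero is an extreme point of $U$, since $X_{u(q)}\Phi(\mathrm{Id})>0$. To obtain a norm, take instead the convex hull of $\pm u(\Sigma_0)$ and a small ball about zero. In both cases $U$ is compact and subanalytic. For $v\in U$ and $q\in\Omega$,
$$
X_v\Phi(q)\le1,\qquad\text{with equality exactly when } q\in\Sigma_0 \text{ and } v=u(q). \tag{6.4}
$$

Parametrize the given curve as a solution of $\dot q=X_{u(q)}(q)$. Then $\dot\Phi=1$ along it. Take an initial arc so short that all trajectories from $\mathrm{Id}$ of no greater duration stay in $\Omega$. By (6.4), this arc is optimal, and every optimal trajectory to its endpoint solves the same equation. Such a trajectory is the graph of a solution of $y'=F$ with the same final value. Uniqueness for $s>0$ finishes the proof. ∎

*Proof of Theorem 5.* In both examples we set $F=0$ for $s\le0$, and the unused components of $F$ and $y$ are zero.

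For part 1, take
$$
y_1(s)=e^{1/s}\int_0^se^{-1/r}\,dr\ \sim\ \sum_{j\ge1}(-1)^{j-1}j!\,s^{j+1}.
$$
It satisfies $y_1'=1-y_1/s^2$. One integration by parts shows that this derivative lies in $[0,2s]$. Let $F_1$ be the point of $[0,2s]$ nearest to $1-y_1/s^2$. Then Lemma 6.1 applies.

By uniqueness, the optimal arc ending at a point $q_1$ of the curve is the set
$$
\{q:\ T_U(q)+T_U(q^{-1}q_1)=T_U(q_1)\}.
$$
If $T_U$ were definable, then $y_1$ would be definable near zero. This is impossible, because its asymptotic series diverges.

For part 2, take $\zeta=a+ib=s^3e^{i\ln s}$, which solves $\zeta'=(3+i)\zeta/s$. Apply the semialgebraic $C^2$ diffeomorphism $(y_1,y_2)=(a,\,b+|a|^3)$. The resulting equation is semialgebraic and locally Lipschitz for $s>0$. Along our solution, $|y'|=O(s^2)$. Let $F$ be the nearest-point projection of its right-hand side onto the ball of radius $s$, and apply Lemma 6.1.

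The function $y_2$ is not analytic at the zeros of $\cos\ln s$. Since $\dot s>0$, neither is the optimal trajectory. ∎

## Conclusion

We have studied the time-optimal problem for a car with any compact convex control set that allows turns in both directions. The main results are:

- an exact formula for the optimal time, and hence a criterion of global optimality (Theorem 1);
- a description of optimal trajectories, all of which change their direction of turning at most twice (Theorem 2);
- for centrally symmetric, strictly convex sets with $C^1$ boundary, the cut time of rotating extremals and two-sided bounds for oscillating ones (Theorem 3);
- control sets near the half-disc whose optimal U-turns realize any nonempty compact subset of the line, up to homeomorphism, as their set of amplitudes (Theorem 4);
- the absence of a general formula of this kind on every Lie group with a coadjoint orbit of dimension at least four (Theorem 5).

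We have not found a closed expression for the cut time of every extremal: in general it still requires the outer minimization in (3.4). The groups $\mathrm{SO}(3)$ and $\mathrm{SL}(2)$, which describe cars on the sphere and on the hyperbolic plane, are covered by neither Remark 3 nor Theorem 5.
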